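# Silent Minibatches: Complex Positive-Negative Averaging Cancels Gradient Noise to All Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-Negative Momentum rests on averaging stochastic gradients with weights that sum to one but need not be positive. The weights are chosen to set the variance of stochastic gradient noise (SGN). We ask what such averages can do to the entire noise distribution, and whether they can switch it off. We construct random, data-independent complex weights whose weighted sample mean $Z$ satisfies $\mathbb E\Phi(Z)=\Phi(\mathbb EX)$ for every bounded data distribution and every $\Phi$ holomorphic on a prescribed neighborhood of the convex hull of the data. The expected batch size is optimal up to a constant factor, and the variance is asymptotically optimal. On analytic losses, Stochastic Gradient Descent (SGD) with these weights reproduces in expectation every holomorphic functional of the full-batch trajectory. Its constant-learning-rate bias therefore vanishes exactly. We also characterize the rescalings of noise cumulants that bounded weights can achieve. Every noise magnitude is attainable, but no smaller batch size is.

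## 1. Introduction

Xie et al. (2021) derive Positive-Negative Momentum (PNM) from one observation. If $g^{(a)}$ and $g^{(b)}$ are independent stochastic gradients at the same point, then

$$\bar g=(1+\beta_0)g^{(a)}-\beta_0g^{(b)}\tag{1}$$

is unbiased, and its variance is multiplied by $\gamma=(1+\beta_0)^2+\beta_0^2$. Cheng et al. (2020) and Li et al. (2021) use similar combinations to adjust the noise covariance. For real $\beta_0$ we have $\gamma\ge1/2$. The formula has a zero, however, at $\beta_0=(-1+\mathrm i)/2$.

**SGN biases training.** An unbiased gradient does not give an unbiased trajectory, because later updates are nonlinear in earlier noise. At a constant learning rate $\eta$, averaged SGD generally misses the minimizer by order $\eta$ (Dieuleveut et al., 2020). Minibatching also distorts the posterior sampled by Langevin dynamics (Vollmer et al., 2016). Higher cumulants contribute to these errors, so setting $\gamma=0$ does not remove them.

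**Removing the bias.** Three lines of work are closest to ours.

The first cancels finitely many terms of an expansion in $\eta$. It includes Richardson–Romberg extrapolation (Dieuleveut et al., 2020; Keslin & Wu, 2026) and the second-order noise correction of Ye et al. (2026).

The second adds imaginary noise. For Gaussian data this gives exactly unbiased estimates of entire functions of a mean, under growth conditions (Stefanski, 1989; Stefanski et al., 2005). For non-Gaussian errors, Woolsey & Huang (2025) cancel the leading terms of the bias.

The third estimates a function of a mean without bias, using a random number of samples (Nacu & Peres, 2005; Cesa-Bianchi et al., 2010; Blanchet & Glynn, 2015; Chopin et al., 2024). These methods return an estimate of the function's *value*, such as a signed combination of evaluations or derivatives. An optimizer needs a *point* at which to continue, and that point must be unbiased for every function that later steps apply to it.

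**Contribution.** Which noise can positive-negative averaging produce exactly, and is zero noise among the possibilities? We answer both questions.

- We construct a single weighted mean that is unbiased for all holomorphic functions at once, for any bounded data distribution. To our knowledge, no such estimator was known.
- We prove that its cost and variance are essentially optimal among weighted means.
- We obtain a single streaming SGD run, with constant learning rate and constant expected batch size, that has no minibatch bias at any order.
- We classify the attainable rescalings of the cumulants of SGN.

Section 2 gives the construction, and Section 3 states its guarantees. Section 4 treats optimization and sampling. Section 5 contains the classification, and Section 6 concludes. Proofs are in Appendix A.

## 2. Methodology

This section extends (1) to random complex weights. PNM implements (1) through two momentum buffers. We study the average itself, with all gradients evaluated at the same point.

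**Notation.** A *rule* is a random vector $w=(w_1,\dots,w_K)$ of complex numbers, where $K$ is random and finite, $\sum_jw_j=1$, and $\|w\|_1$ has a deterministic bound. Let $X_1,X_2,\dots$ be independent copies of a bounded random vector $X\in\mathbb C^d$, independent of $w$. The rule outputs

$$Z=\sum_{j=1}^K w_jX_j.$$

A rule is *silent* if $\mathbb E\Phi(Z)=\Phi(\mathbb EX)$ for every $d$, every bounded $X$ and every polynomial $\Phi$. Polynomials never involve complex conjugates. Thus a silent output still fluctuates, but its fluctuations cancel in these expectations.

A rule is *$\delta$-convex*, for $0<\delta\le1/2$, if its weights outside $[0,\infty)$ always have total modulus at most $\delta$. This keeps $Z$ close to the convex hull of the data, and so away from singularities of the loss. We write $C$ for absolute constants.

**Basic idea.** Fixed weights multiply the $n$-th cumulant by $p_n(w)=\sum_jw_j^n$. We start from an ordinary minibatch with one imaginary positive-negative pair:

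$$Z_{\rm base}=\frac1k\sum_{j=1}^kX_j+\frac{\mathrm i}{\sqrt{2k}}\,(X_{k+1}-X_{k+2}).\tag{2}$$

This is a version of Stefanski's Gaussian correction. It has $p_2=0$ but $p_3=k^{-2}$.

To handle all orders, encode the weights by a polynomial:

$$W(z)=\prod_j(1+w_jz),\qquad \log W(z)=\sum_{n\ge1}\frac{(-1)^{n-1}}{n}p_n(w)z^n.\tag{3}$$

Perfect cancellation would require $W(z)=e^z$. We build a chain of polynomials leading from (2) toward $e^z$, and then replace its limit by a random polynomial of finite degree.

**The chain.** For each *level* $u\in\{1,2,4,\dots\}$, put $m=ku$. For $\ell=0,\dots,m$, define

$$A_{u,\ell}(z)=\Big(1+\frac zm\Big)^{m-\ell}\Big(1+\frac z{2m}\Big)^{2\ell},\qquad W_{u,\ell}=A_{u,\ell}\cdot\big[e^z/A_{u,\ell}\big]_{\le2u},$$

where $[\cdot]_{\le q}$ is the Taylor polynomial of degree $q$ at zero. List these polynomials lexicographically as $W_0,W_1,\dots$. The first is $(1+z/k)^k(1+z^2/(2k))$, which encodes (2).

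*Link* $s$ joins $W_s$ to $W_{s+1}$ and has the level of $W_s$. Level $u$ has $m$ *splitting* links, each of which splits one positive weight into two halves. It then has one *closing* link, from $W_{u,m}$ to $W_{2u,0}$. Set

$$\tau=\frac4{\delta\sqrt k},\qquad b_u=2\tau(e\tau)^{2u},\qquad R_s=\begin{cases}k/(4b_u)&\text{for a splitting link,}\\ 1/(2b_u)&\text{for a closing link.}\end{cases}$$

**Random phases.** For $R>1$, let $\nu_R$ be the law of $Re^{\mathrm i\vartheta}$, where $\vartheta\in[0,2\pi)$ has density

$$\frac1{2\pi}\Big(1-(R-1)\sum_{n\ge1}R^{-n}\cos n\vartheta\Big).$$

The density is nonnegative because $\sum_{n\geq1}R^{-n}=1/(R-1)$. Using such phases to avoid negative probabilities is a classical device. It appears in the theory of representing measures (Bishop, 1964) and in positive representations of complex weights (Weingarten, 2002).

> **Algorithm 1: Silent weights**
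> 1. Mark each link $s$ independently with probability $\epsilon_s=2/(R_s+1)$.
> 2. If no link is marked, set $W=W_0$.
> 3. Otherwise take the last marked link $s$, draw $\zeta\sim\nu_{R_s}$, and set $W=W_{s+1}+\zeta(W_s-W_{s+1})$.
> 4. Factor $W(z)=\prod_{j=1}^K(1+w_jz)$, with $K=\deg W$, and return $w$.

We will show that $\sum_s\epsilon_s<\infty$. The last mark can therefore be drawn directly: it equals $s$ with probability $\epsilon_s\prod_{s'>s}(1-\epsilon_{s'})$. The algorithm uses neither the data nor their dimension.

## 3. Exactness Analysis

This section shows that Algorithm 1 is exact and that its cost is essentially unavoidable.

**Theorem 1 (A silent rule).** *Let $0<\delta\le1/2$ and $k\ge1000/\delta^2$. Algorithm 1 defines a silent, $\delta$-convex rule with the following properties.*

*(a) It equals (2) with probability at least $1-230\tau^3$.*

*(b) For $n\ge k+2$, $\mathbb P(K>n)\le C\tau^3\,2^{-n/(k+2)}$. Hence $\mathbb EK\le(k+2)(1+C\tau^3)$.*

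*(c) $\mathbb E\|w\|_2^2\le(2+C\tau)/k$.*

**Corollary 1 (One sample point for all functions).** *Suppose $\|X-\mathbb EX\|\le G$. Let $\mathcal C\subset\mathbb C^d$ consist of the points within distance $2\delta G$ of the convex hull of the support of $X$. Then $Z\in\mathcal C$ almost surely, and*

$$\mathbb E\,\Phi(Z)=\Phi(\mathbb EX)$$

*for every $\Phi$ holomorphic on a neighborhood of $\mathcal C$.*

For example, let $X$ be bounded with $X\ge a>0$, and take $\delta$ small enough. Then $\log Z$, $1/Z$ and $\sqrt Z$ are bounded, unbiased estimates of $\log\mathbb EX$, $1/\mathbb EX$ and $\sqrt{\mathbb EX}$, all computed from the same $Z$.

**Theorem 2 (Lower bounds).** *Every silent rule has the following properties.*

*(a) $\mathbb E\|\operatorname{Re}w\|_2^2=\mathbb E\|\operatorname{Im}w\|_2^2\ge\mathbb E[1/K]$. In particular, the rule is not real, and $\mathbb EK\cdot\mathbb E\|w\|_2^2\ge2$.*

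*(b) If it is $\delta$-convex, then $\mathbb EK\ge2/\delta^2$.*

*(c) If $\|w\|_1\le\Lambda$, then $\mathbb P(K\ge n)\ge\Lambda^{-n}$ for every $n\geq1$.*

The optimal expected batch size is thus $\Theta(\delta^{-2})$, and the constant 2 in Theorem 1(c) is sharp. The batch size must be unbounded, with a tail no lighter than exponential. For real $X$,

$$\operatorname{Cov}(\operatorname{Re}Z)=\tfrac12\mathbb E\|w\|_2^2\operatorname{Cov}(X)\preceq\frac{1+C\tau}{k}\operatorname{Cov}(X).$$

As $k$ grows with $\delta$ fixed, the real part becomes as accurate as an ordinary minibatch of the same expected size.

## 4. Convergence Analysis

We now use the rule inside an optimizer. Let $f(\theta)=\mathbb E_xf(\theta;x)$ and $g(\theta;x)=\nabla f(\theta;x)$. The data distribution need not have finite support.

**Assumption 1 (Analytic gradients).** *Each $g(\cdot\,;x):\mathbb R^d\to\mathbb R^d$ extends holomorphically to the tube $\mathcal T=\{\theta\in\mathbb C^d:\|\operatorname{Im}\theta\|<\rho\}$. On $\mathcal T$, writing $\nabla f=\mathbb E_xg$,*

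$$\|g(\theta;x)-\nabla f(\theta)\|\le G,\qquad \mathbb E_x\|g(\theta;x)-\nabla f(\theta)\|^2\le\sigma^2,$$

*and every map $\theta\mapsto\theta-\eta g(\theta;x)$ is $\alpha$-Lipschitz.*

> **Algorithm 2: Silent SGD**
>
> Start from $\theta_0\in\mathbb R^d$. At each step, draw fresh weights from Algorithm 1 and fresh samples, and set
> $$\theta_{t+1}=\theta_t-\eta\sum_jw_{t,j}\,g(\theta_t;x_{t,j})+y_t.$$

The real inputs $y=(y_t)$ are independent of the weights and samples. They are zero for optimization and Gaussian for sampling. The full-batch reference is

$$\theta^\circ_{t+1}=\theta^\circ_t-\eta\nabla f(\theta^\circ_t)+y_t,\qquad\theta^\circ_0=\theta_0.$$

### 4.1 The trajectory analysis

**Theorem 3 (Silent SGD reproduces full-batch descent).** *Suppose that Assumption 1 holds and $2\eta\delta G\sum_{t=0}^{T-1}\alpha^t<\rho$. Then $\theta_1,\dots,\theta_T\in\mathcal T$ almost surely, and every holomorphic $\Phi$ on $\mathcal T^T$ satisfies*

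$$\mathbb E\big[\Phi(\theta_1,\dots,\theta_T)\mid y\big]=\Phi(\theta_1^\circ,\dots,\theta_T^\circ).$$

No convexity is needed. If the sample gradients are $L$-Lipschitz on $\mathcal T$, we may take $\alpha=1+\eta L$. An expected batch size of order $1+(G/(\rho L))^2e^{2L\eta T}$ then suffices. This depends on $\eta$ and $T$ only through their product. When the updates contract, one batch size works for all time.

**Theorem 4 (No error floor at a constant learning rate).** *Suppose that Assumption 1 holds with $\alpha=1-\eta\lambda\in[0,1)$, that $2\delta G<\lambda\rho$, and that $y=0$. Let $\theta^\star$ be the minimizer of $f$, and put $\bar\theta_T=\frac1T\sum_{t=1}^T\theta_t$. For every $T$,*

$$\|\mathbb E\theta_T-\theta^\star\|\le\alpha^T\|\theta_0-\theta^\star\|,$$

$$\mathbb E\|\operatorname{Re}\bar\theta_T-\theta^\star\|^2\le\frac{\|\theta_0-\theta^\star\|^2}{(\eta\lambda T)^2}+\frac{(1+C\tau)\,\sigma^2}{\lambda^2kT}.$$

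For ordinary averaged SGD, the corresponding error generally stays bounded away from zero as $T\to\infty$. The quantity $\sigma^2/(\lambda^2kT)$ is exactly the mean squared error of the sample mean of $kT$ observations when $f(\theta;x)=\frac\lambda2\|\theta-x\|^2$.

**Logistic regression.** Let $f(\theta;x)=\log(1+e^{-x^\top\theta})+\frac\lambda2\|\theta\|^2$, with $\|x\|\le1$ and $\eta\le1/(\lambda+1/4)$. On the strip $|\operatorname{Im}z|\le\pi/2$, the sigmoid $s$ satisfies $|s-\frac12|\le\frac12$. Its derivative $s'=\frac14-(s-\frac12)^2$ therefore satisfies $|s'-\frac14|\le\frac14$. The Jacobian of the update, $(1-\eta\lambda)I-\eta s'xx^\top$, is normal, and its eigenvalues have modulus at most $1-\eta\lambda$.

Assumption 1 thus holds with $\rho=\pi/2$, $G=2$ and $\alpha=1-\eta\lambda$. An expected batch size $O(1+\lambda^{-2})$ removes the bias exactly, whatever the dimension and the number of data points.

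### 4.2 The posterior analysis

**Corollary 2 (Minibatching leaves posterior moments unchanged).** *In the setting of Theorem 4, take instead independent $y_t\sim\mathcal N(0,2\eta I)$. Let $\pi_\eta$ be the stationary law of the full-batch Langevin chain $\theta_t^\circ$. For every polynomial $\Phi$,*

$$\mathbb E\Phi(\theta_t)=\mathbb E\Phi(\theta_t^\circ)\ \text{ for all }t,\qquad\lim_{t\to\infty}\mathbb E\Phi(\theta_t)=\int\Phi\,d\pi_\eta.$$

The discretization error of the full-batch chain remains, but minibatching adds no bias to it.

## 5. Noise Analysis

This section determines which other manipulations of SGN can be exact. Define cumulants by $\log\mathbb Ee^{tZ}=\sum_n\kappa_n(Z)t^n/n!$. A rule *realizes* the sequence $(c_n)_{n\ge2}$ if $\kappa_n(Z)=c_n\kappa_n(X)$ for every $n\geq 2$ and every bounded real random variable $X$.

**Theorem 5 (The attainable noise).** *A sequence $(c_n)$ is realized by some rule if and only if there is $\omega\in\ell_1(\mathbb C)$ with*

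$$c_n=\sum_j\omega_j^n\qquad(n\ge2).$$

*It is realized by a real rule if and only if $\omega$ can be chosen real and finitely supported, with $\sum_j\omega_j=1$.*

Randomization therefore adds no new sequences for real weights. For complex weights it removes the constraint $\sum_j\omega_j=1$, although each draw of $w$ still sums to one.

The necessity half is closely related to the description of characters of symmetric analytic functions on $\ell_1$ by Chernega et al. (2012, 2024). They also use the encoding (3), with exponentials arising as limits. We include a direct proof of that half. Our contribution is the realization by random finite batches.

**Every noise magnitude is attainable.** Let $Z'$ be an independent silent output and let $c\in\mathbb C$. Then $cX+(1-c)Z'$ has all the polynomial moments of $\mathbb EX+c(X-\mathbb EX)$. This rescales the noise while preserving its shape, whereas (1) controls only its variance.

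**No smaller batch size is attainable.** Changing the batch size from $B$ to $B'$ multiplies the $n$-th cumulant by $\gamma^{n-1}$, where $\gamma=B/B'$. Suppose a rule achieves this from minibatch gradients of size $B$. The proof of Theorem 5 then gives $\mathbb EW(z)=(1+\gamma z)^{1/\gamma}$, and this function must be entire. So $1/\gamma$ is a positive integer. Together with ordinary averaging and Theorem 1, this shows that the exactly attainable batch sizes are

$$B,\ 2B,\ 3B,\ \dots\quad\text{and}\quad\infty.$$

## 6. Conclusion

Random complex weights extend positive-negative averaging from control of the variance to exact control of all cumulants of the form in Theorem 5. In particular, a minibatch of finite expected size can stand in for the full batch in every holomorphic expectation.

The results require bounded noise, analytic losses and complex arithmetic, so they do not cover ReLU networks. Without contraction, our sufficient batch size grows exponentially in $\eta T$. The constant 1000 has not been optimized. We report no experiments and make no claim about test accuracy.

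## References

- Bishop, E. (1964). Representing measures for points in a uniform algebra. *Bull. Amer. Math. Soc.*
- Blanchet, J., Glynn, P. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference.*
- Cesa-Bianchi, N., Shalev-Shwartz, S., Shamir, O. (2010). Online learning of noisy data with kernels. arXiv:1005.2296.
- Cheng, X., Yin, D., Bartlett, P., Jordan, M. (2020). Stochastic gradient and Langevin processes. *ICML.*
- Chernega, I., Galindo, P., Zagorodnyuk, A. (2012). The convolution operation on the spectra of algebras of symmetric analytic functions. *J. Math. Anal. Appl.*
- Chernega, I., Galindo, P., Zagorodnyuk, A. (2024). On the spectrum of the algebra of bounded-type symmetric analytic functions on $\ell_1$. *Math. Nachr.*
- Chopin, N., Crucinio, F., Singh, S. (2024). Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.
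- Dieuleveut, A., Durmus, A., Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*
- Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed.
- Keslin, J., Wu, W. B. (2026). Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567.
- Li, Z., Malladi, S., Arora, S. (2021). On the validity of modeling SGD with stochastic differential equations. *NeurIPS.*
- Nacu, Ş., Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.*
- Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods.*
- Stefanski, L., Novick, S., Devanarayan, V. (2005). Estimating a nonlinear function of a normal mean. *Biometrika.*
- Vollmer, S., Zygalakis, K., Teh, Y. W. (2016). Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. *JMLR.*
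- Weingarten, D. (2002). Complex probabilities on $\mathbb R^N$ as real probabilities on $\mathbb C^N$ and an application to path integrals. arXiv:quant-ph/0210195.
- Woolsey, N., Huang, X. (2025). Debiased inference in error-in-variable problems with non-Gaussian measurement error. arXiv:2505.02754.
- Xie, Z., Yuan, L., Zhu, Z., Sugiyama, M. (2021). Positive-negative momentum: manipulating stochastic gradient noise to improve generalization. *ICML.*
- Ye, X., Wang, Y., Lin, G., Kong, C. X. (2026). Nonconvex stochastic gradient sampling at second order accuracy via noise correction. arXiv:2612.02923.

## A. Proofs

### A.1 Proof of Theorem 1

The proof uses three lemmas.

**Lemma 1.** *Let $W_0,W_1,\dots$ be any points of a complex affine space. Let $R_s>1$ be such that $\epsilon_s=2/(R_s+1)$ is summable, and generate $W$ by steps 1–3 of Algorithm 1. If $\phi$ is polynomial on complex lines and bounded on the possible outputs, then $\mathbb E\phi(W)=\lim_s\phi(W_s)$.*

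*Proof.* For $\zeta\sim\nu_R$ and $n\ge1$, integration gives $\mathbb E\zeta^n=-(R-1)/2$. With $\epsilon=2/(R+1)$, every polynomial $P$ in one variable therefore satisfies

$$P(0)=(1-\epsilon)P(1)+\epsilon\,\mathbb EP(\zeta).\tag{4}$$

Let $W^{(n)}$ be the output when marks at $s\ge n$ are ignored, so that $W^{(0)}=W_0$. Conditioning on mark $n$ gives

$$\mathbb E\phi(W^{(n+1)})=(1-\epsilon_n)\,\mathbb E\phi(W^{(n)})+\epsilon_n\,\mathbb E\phi\big(W_{n+1}+\zeta(W_n-W_{n+1})\big),$$

where $\zeta\sim\nu_{R_n}$. By (4) and induction, $\mathbb E\phi(W^{(n)})=\phi(W_n)$. There are almost surely finitely many marks, so $W^{(n)}=W$ eventually. Bounded convergence gives the claim. ∎

**Lemma 2.** *Fix a bounded $X$ and a polynomial $\Phi$ of degree at most $D$. For fixed weights encoded by $W$, put $\phi(W)=\mathbb E\Phi(\sum_jw_jX_j)$. Then $\phi$ is a polynomial in the coefficients of $z,\dots,z^D$ in $W$, and this polynomial does not depend on $\deg W$. If those coefficients agree with the coefficients of $e^z$, then $\phi(W)=\Phi(\mathbb EX)$.*

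*Proof.* Powers of linear forms span the polynomials. It therefore suffices to treat scalar $X$ and $\Phi(z)=z^n$ with $n\le D$. By independence, $\kappa_j(Z)=p_j(w)\kappa_j(X)$. The moment–cumulant formula gives

$$\mathbb E[Z^n\mid w]=\sum_{\pi}\prod_{I\in\pi}p_{|I|}(w)\,\kappa_{|I|}(X),\tag{5}$$

where $\pi$ ranges over the set partitions of $\{1,\dots,n\}$. By (3), $p_1,\dots,p_D$ are universal polynomials in the stated coefficients. For $e^z$ they equal $1,0,\dots,0$. ∎

**Lemma 3.** *For a link $s$ of level $u$ and for $|z|\le4u/\delta$,*

$$|e^{-z}W_{s+1}(z)-1|\le b_u,\qquad R_s\,\big|e^{-z}(W_s(z)-W_{s+1}(z))\big|\le\tfrac12.$$

*Proof.* Put $r=u\sqrt k$, so that $\tau r=4u/\delta$. Let $\psi(v)=v-\log(1+v)$. For $|v|\le1/2$, its power series gives

$$|\psi(v)|\le|v|^2,\qquad|\psi(v)-2\psi(v/2)|\le|v|^2.$$

For real $\ell\in[0,m]$, define

$$h_\ell(z)=(m-\ell)\,\psi(z/m)+2\ell\,\psi(z/(2m)).$$

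At integer $\ell$ we have $e^{h_\ell}=e^z/A_{u,\ell}$. On $|z|\le r$ we have $|z/m|\le k^{-1/2}\le1/2$, and hence

$$|h_\ell|\le r^2/m=u,\qquad|\partial_\ell h_\ell|\le r^2/m^2=1/k.$$

Suppose $F$ is holomorphic near $|z|\le r$ and bounded there by $M$. By Cauchy's estimates and $\tau\le1/2$, its Taylor terms of degree above $2u$ have total modulus at most $2M\tau^{2u+1}$ on $|z|\le\tau r$. Write $[F]_{>2u}$ for their sum, and set

$$E_\ell=-e^{-h_\ell}\,[e^{h_\ell}]_{>2u}.$$

At integer $\ell$, $E_\ell=e^{-z}W_{u,\ell}-1$. On $|z|\le\tau r$, the tail bound and the product rule give

$$|E_\ell|\le2e^{2u}\tau^{2u+1}=b_u,\qquad|\partial_\ell E_\ell|\le2b_u/k.$$

Integrating the second bound from $\ell$ to $\ell+1$ proves the lemma for splitting links.

For the closing link, note that $A_{2u,0}=A_{u,m}$. Each of $e^{-z}W_{2u,0}-1$ and $e^{-z}(W_{u,m}-W_{2u,0})$ is $-e^{-h_m}$ times a sum of some Taylor terms of $e^{h_m}$ of degree above $2u$. Both therefore have modulus at most $b_u$. ∎

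*Proof of Theorem 1.* Since $\tau^2\le0.016$, we have $(e\tau)^2<1/8$ and

$$b_u\le15\tau^3\,8^{1-u}<0.04.$$

In particular $R_s>1$. Using $\epsilon_s\le2/R_s$, the marking probabilities at level $u$ sum to at most

$$m\cdot\frac{8b_u}k+4b_u\le12ub_u\le180\,\tau^3u\,8^{1-u}.\tag{6}$$

The sum of $u8^{1-u}$ over all levels is below $1.26$. Hence $\sum_s\epsilon_s\le230\tau^3$, which proves (a).

**The rule is $\delta$-convex.** Every $W_s$ begins with $1+z$, so every output does too. Thus the weights sum to one. The nonreal weights of $W_0$ have total modulus $\sqrt{2/k}\le\delta$.

Consider an output $W$ from level $u$. By Lemma 3,

$$|e^{-z}W(z)-1|\le b_u+\tfrac12<1\qquad(|z|\le4u/\delta).$$

So $W$ has no zero in that disc, and all its weights have modulus below $\delta/(4u)$.

The endpoints of a splitting link share the factor $(1+z/m)^{m-\ell-1}(1+z/(2m))^{2\ell}$, with cofactors of degree at most $2u+2$. The endpoints of a closing link share $A_{u,m}$, with cofactors of degree at most $4u$. In both cases $W$ inherits the common factor, whose weights are positive. At most $4u$ other weights remain, and their total modulus is at most $\delta$.

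The nonnegative weights then sum to at most $1+\delta$, so $\|w\|_1\le1+2\delta\le2$.

**The rule is silent.** The function $\phi$ of Lemma 2 is bounded on the outputs, since $\|w\|_1\le2$. The polynomial $W_{u,\ell}$ agrees with $e^z$ through degree $2u$. Hence $\phi(W_s)=\Phi(\mathbb EX)$ for all large $s$, and Lemma 1 applies.

**Cost and variance.** An output from level $u$ has $K\le2m+4u=2u(k+2)$. For $n\ge k+2$, the event $K>n$ thus requires a mark at a level with $4^{-u}<2^{-n/(k+2)}$. Summing (6) over these levels gives the tail bound in (b). Summing that bound over $n$ gives the bound on $\mathbb EK$.

For $W_0$ we have $\|w\|_2^2=2/k$. For any other output, the common factor contributes at most $1/k$ to $\|w\|_2^2$, and the other weights contribute at most $\delta^2/4$. Since $\tau^2\delta^2=16/k$,

$$\mathbb E\|w\|_2^2\le\frac2k+230\tau^3\,\frac{\delta^2}4=\frac{2+920\tau}k.$$

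This proves (c). ∎

### A.2 Proof of Corollary 1

Let $S$ be the sum of the nonnegative weights, so that $|S-1|\le\delta$. Divide those weights by $S$ and set the others to zero. This gives a probability vector $q$ with $\|w-q\|_1\le2\delta$. Since $w-q$ sums to zero,

$$Z=\sum_jq_jX_j+\sum_j(w_j-q_j)(X_j-\mathbb EX)\in\mathcal C.$$

The set $\mathcal C$ is compact and convex, hence polynomially convex, and it contains $\mathbb EX$. By the Oka–Weil theorem, a function holomorphic near a polynomially convex compact set is a uniform limit of polynomials on that set (Hörmander, 1990, §2.7). Apply Theorem 1 to these polynomials and pass to the limit. ∎

### A.3 Proof of Theorem 2

Take $X$ uniform on $\{-1,1\}$ and $\Phi(z)=z^2$. Silence gives $\mathbb E\sum_jw_j^2=0$, whose real part is the equality in (a). Since $\sum_j\operatorname{Re}w_j=1$, Cauchy–Schwarz gives $\|\operatorname{Re}w\|_2^2\ge1/K$. Jensen's inequality completes (a).

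For a $\delta$-convex rule, $\operatorname{Im}w$ sums to zero and has $\ell_1$ norm at most $\delta$. Each entry thus has modulus at most $\delta/2$, so $\|\operatorname{Im}w\|_2^2\le\delta^2/2$. Now (b) follows from (a).

For (c), take $X$ uniform on the standard basis of $\mathbb C^n$ and $\Phi(z)=z_1\cdots z_n$. Silence gives

$$\mathbb E\sum_{j_1,\dots,j_n\ \text{distinct}}w_{j_1}\cdots w_{j_n}=1.$$

The sum vanishes if $K<n$, and it always has modulus at most $\Lambda^n$. ∎

### A.4 Proof of Theorem 3

Condition on $y$. Put

$$\Psi_t(\theta)=\theta-\eta\nabla f(\theta)+y_t,\qquad\rho_t=2\eta\delta G\sum_{s<t}\alpha^s,\qquad\mathcal T_t=\{\theta:\|\operatorname{Im}\theta\|\le\rho_t\}.$$

Then $\mathcal T_t\subset\mathcal T$ for $t\le T$, and $\rho_{t+1}=\alpha\rho_t+2\eta\delta G$.

Fix $t<T$ and $\theta\in\mathcal T_t$, and let $X=\theta-\eta g(\theta;x)+y_t$. The same expression at $\operatorname{Re}\theta$ is real, so the Lipschitz bound gives $\|\operatorname{Im}X\|\le\alpha\rho_t$. Also $\mathbb EX=\Psi_t(\theta)$ and $\|X-\mathbb EX\|\le\eta G$. The set $\mathcal C$ of Corollary 1 for this $X$ therefore lies in $\mathcal T_{t+1}$.

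Since the weights sum to one, the update from $\theta$ is the output of the rule applied to copies of $X$. Consequently $\Psi_t(\mathcal T_t)\subset\mathcal T_{t+1}$, the iterates satisfy $\theta_t\in\mathcal T_t$, and

$$\mathbb E[U(\theta_{t+1})\mid\theta_0,\dots,\theta_t]=U(\Psi_t(\theta_t))\tag{7}$$

for every $U$ holomorphic near $\mathcal T_{t+1}$.

Complete the first $t$ iterates by full-batch steps, and define

$$M_t=\Phi\big(\theta_1,\dots,\theta_t,\ \Psi_t(\theta_t),\ \Psi_{t+1}(\Psi_t(\theta_t)),\dots\big).$$

With the earlier iterates fixed, $M_{t+1}$ is a holomorphic function of $\theta_{t+1}$ on an open set containing $\mathcal T_{t+1}$. The bound $\|\theta_{t+1}-\Psi_t(\theta_t)\|\le2\eta G$ confines each iterate to a deterministic compact subset of its closed tube, so each $M_t$ is bounded. By (7), $(M_t)$ is a martingale. The identity $\mathbb EM_T=M_0$ is the claim. ∎

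### A.5 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* The condition of Theorem 3 holds for every $T$. The map $\Psi(\theta)=\theta-\eta\nabla f(\theta)$ sends $\mathcal T$ into itself and is an $\alpha$-contraction with fixed point $\theta^\star$. Since $\mathbb E\theta_T=\theta_T^\circ$, the first inequality follows.

Apply the martingale of Section A.4 coordinatewise to the average of the iterates. Contraction gives

$$\|M_{t+1}-M_t\|\le\frac1T\sum_{s\ge0}\alpha^s\,\|\theta_{t+1}-\Psi(\theta_t)\|=\frac{\|\theta_{t+1}-\Psi(\theta_t)\|}{\eta\lambda T}.$$

By independence, $\mathbb E\|\theta_{t+1}-\Psi(\theta_t)\|^2\le\eta^2\sigma^2\,\mathbb E\|w\|_2^2$. Let $\bar\theta_T^\circ$ be the full-batch average, and put $Y=\bar\theta_T-\bar\theta_T^\circ=M_T-M_0$. Orthogonality of martingale increments gives

$$\mathbb E\|Y\|^2\le\frac{\sigma^2\,\mathbb E\|w\|_2^2}{\lambda^2T}.$$

Theorem 3 gives both $\mathbb EY=0$ and $\mathbb E[Y^\top Y]=0$, where the transpose is not conjugated. Thus $\mathbb E\|\operatorname{Re}Y\|^2=\frac12\mathbb E\|Y\|^2$. Finally,

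$$\|\bar\theta_T^\circ-\theta^\star\|\le\frac{\|\theta_0-\theta^\star\|}{\eta\lambda T}.$$

The bias–variance decomposition and Theorem 1(c) give the second inequality. ∎

*Proof of Corollary 2.* We have

$$\|\theta_{t+1}-\theta_{t+1}^\circ\|\le\alpha\|\theta_t-\theta_t^\circ\|+2\eta G,$$

so the two chains stay within distance $2G/\lambda$. All their moments are therefore finite, and we may integrate the identity of Theorem 3 over $y$.

Coupling two full-batch chains with the same inputs shows that their transition kernel contracts every Wasserstein distance of finite order by $\alpha$. Hence the law of $\theta_t^\circ$ converges to the unique stationary law $\pi_\eta$, together with all its moments. ∎

### A.6 Proof of Theorem 5

**Sufficiency.** Discard the zero entries of $\omega$. If finitely many remain, put $\tilde\omega=\omega$. Otherwise apply Lemma 1 in the space of finitely supported sequences, with

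$$W_s=(\omega_1,\dots,\omega_s,0,\dots),\qquad R_s=1+1/|\omega_{s+1}|.$$

Here $\epsilon_s\le2|\omega_{s+1}|$ is summable. The output $\tilde\omega$ has finite support and satisfies $\|\tilde\omega\|_1\le2\|\omega\|_1+1$.

Let $Z'$ be the output of a silent rule on fresh samples, and define

$$Z=\sum_j\tilde\omega_jX_j+\Big(1-\sum_j\tilde\omega_j\Big)Z'.$$

This is a rule. Write $\mu=\mathbb EX$. Integrating first over $Z'$ and then using Lemma 1 gives

$$\mathbb EZ^n=\mathbb E\Big(\mu+\sum_j\tilde\omega_j(X_j-\mu)\Big)^n=\mathbb E\Big(\mu+\sum_j\omega_j(X_j-\mu)\Big)^n.$$

The last series converges uniformly. For $n\ge2$, its $n$-th cumulant is $\kappa_n(X)\sum_j\omega_j^n$.

**Multiplicativity.** Suppose a rule with $\|w\|_1\le\Lambda$ realizes $(c_n)$, and put $c_1=1$. The first $n$ moments of laws on $\{0,\dots,n\}$ fill a set with nonempty interior, by invertibility of the Vandermonde matrix. The same is then true of their first $n$ cumulants. It remains true for averages of $B$ independent samples, which covers the batch-size statement in Section 5.

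We may therefore take expectations in (5) and compare coefficients of monomials in the cumulants. This gives

$$\mathbb E\,P(p_1(w),\dots,p_n(w))=P(c_1,\dots,c_n)\quad\text{for every polynomial }P.\tag{8}$$

For a real rule, (8) shows that each $p_n(w)$ has variance zero. Almost any draw of $w$ then serves as $\omega$. Conversely, a finite real $\omega$ with sum one is itself a rule. This proves the statement about real rules.

**Necessity.** Let $F(z)=\mathbb EW(z)$. The $n$-th coefficient of $W$ is a polynomial in the power sums and has modulus at most $\Lambda^n/n!$. So $F$ is entire, $F(0)=1$, and $|F(z)|\le e^{\Lambda|z|}$. By (8),

$$\log F(z)=\sum_{n\ge1}\frac{(-1)^{n-1}}nc_nz^n\ \text{ near }0,\qquad\prod_aF(z_a)=\mathbb E\prod_aW(z_a)\tag{9}$$

for every finite family of points $z_a$. Write the zeros of $F$, with multiplicity, as $-1/\omega_j$. We show that $\omega\in\ell_1$.

For $v\geq0$, define

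$$S(v)=\sum_{l\ge1}\log^+(v/l)=\log\max_{n\ge0}\frac{v^n}{n!}.$$

Then $S(v)\le v$, and Stirling's formula gives $S(v)/v\to1$ as $v\to\infty$.

Choose $r>0$ so that no circle $|z|=r/l$, $l\ge1$, contains a zero of $F$. This excludes only countably many values of $r$. In (9), use the points $(r/l)e^{2\pi\mathrm ia/M}$ with $1\le l\le J$ and $1\le a\le M$. For $v\in\mathbb C$,

$$\log\prod_{a=1}^M\big|1+ve^{2\pi\mathrm ia/M}\big|\le\log(1+|v|^M)\le M\log^+|v|+|v|.$$

Apply this with $v=rw_j/l$, and sum over $j$ and $l$. The resulting bound holds for every draw of $w$, so (9) gives

$$\sum_{l=1}^J\frac1M\sum_{a=1}^M\log\Big|F\Big(\frac rle^{2\pi\mathrm ia/M}\Big)\Big|\le r\Lambda+\frac{Jr\Lambda}M.$$

Let $M\to\infty$ and apply Jensen's formula on each circle. Then let $J\to\infty$. The result is

$$\sum_jS(r|\omega_j|)\le r\Lambda.$$

Divide by $r$ and let $r\to\infty$ through admissible values. Fatou's lemma gives $\sum_j|\omega_j|\le\Lambda$.

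Since $F$ has order at most one, Hadamard's factorization theorem now gives $F(z)=e^{\beta z}\prod_j(1+\omega_jz)$ for some $\beta\in\mathbb C$. Comparing logarithms with (9) yields $c_n=\sum_j\omega_j^n$ for all $n\ge2$. ∎
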